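# The approximation threshold of the hub center single allocation problem, and improved bounds for multiple allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ernst, Hamacher, Jiang, Krishnamoorthy and Woeginger proved that allocating the nodes of a metric network to given hubs, so as to minimize the longest route, is NP-hard to approximate below 4/3. We determine the approximation threshold of this problem for every inter-hub discount factor α ∈ [0,1]. It equals min{4/3, (1+2α)/(1+α)}: a polynomial algorithm attains this ratio, and none does better unless P = NP. For the multiple allocation p-hub center problem we improve the guarantee 2/α, for every α < 1, to one that is always below 2.489. We also show that no ratio below 2 is possible unless FPT = W[1], even if any computable number F(p) of hubs may be opened. Ratio 2 is attained with O(p² log p) hubs for all α, and with 2p hubs for α ≥ 1/2. For 0 < α < 1/3 it is NP-hard to attain with O(p) hubs.

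**Keywords:** Hub center, Allocation, Approximation algorithm, Hardness of approximation.

## 1 Introduction

In a hub network, traffic is collected at a hub, carried to a second hub at a reduced cost, and then delivered. Hub center problems ask for a network whose most expensive route is as cheap as possible. Designing one involves two decisions: where to place the hubs, and which hubs each node should use.

Hub center problems go back to O'Kelly and Miller [15] and Campbell [4], and Kara and Tansel [11] proved NP-hardness under single allocation. Our starting point is the paper of Ernst et al. [8]. They proved NP-hardness under multiple allocation too, and showed that single allocation stays NP-hard when the hubs are given. Their reduction, which uses no discount, excludes ratios below 4/3 for the allocation problem. On the algorithmic side, for a discount factor α, they showed that any feasible solution of a p-hub center problem is within a factor 1 + 2/α of the optimum, and they stated a guarantee of 2/α for a greedy heuristic.

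Campbell, Lowe and Zhang [3] give further complexity results and polynomial special cases for the allocation problem. We know of no earlier algorithm for it that matches a lower bound. Other work on approximation concerns related models without a discount. Chen et al. [5] obtain ratio 5/3 for locating hubs in a star network. For multiple allocation with prescribed demand pairs and hub sites the threshold is 3; see Benedito, Melo and Pedrosa [2] and the references there.

We work with a set 𝒩 of N nodes and rational costs c_ij = c_ji ≥ 0 that satisfy c_ii = 0 and the triangle inequality. The discount factor α ∈ [0,1] is rational, and we write β = 1 − α. The route from i to j through hubs k and l, possibly equal, costs

$$d(i,k,l,j)=c_{ik}+\alpha c_{kl}+c_{lj}.$$

Following [8], we consider two problems.

- In the *hub center single allocation problem* (HCSAP), a hub set H ⊆ 𝒩 is given. We seek a map a: 𝒩 → H, with a(k) = k on H, that minimizes max_{i,j} d(i,a(i),a(j),j).
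- In the *uncapacitated multiple allocation p-hub center problem* (UMApHCP), we seek a set H of p nodes that minimizes max_{i,j} min_{k,l∈H} d(i,k,l,j).

Both maxima range over all pairs of nodes, including i = j. We write HCSAP′ for the variant of HCSAP in which only pairs i ≠ j count. The optimal value is denoted by z\*.

Our main result (Corollary 4.2) is that, if P ≠ NP, the best ratio achievable in polynomial time for HCSAP and for HCSAP′ is exactly

$$\sigma(\alpha)=\min\Big\{\frac43,\ \frac{1+2\alpha}{1+\alpha}\Big\}.$$

Thus the lower bound 4/3 of [8] is attained by an algorithm, and it is the threshold precisely when α ≥ 1/2.

For UMApHCP, define

$$\rho(\alpha)=\begin{cases}\dfrac{2}{1-\alpha+\alpha^2}, & 0\le\alpha\le 2-\sqrt3,\\[2mm] \dfrac{10-2\alpha}{4-\alpha+\alpha^2}, & 2-\sqrt3\le\alpha\le\frac12,\\[2mm] \dfrac{2(1+\alpha)}{\alpha(3-\alpha)}, & \frac12\le\alpha\le1,\end{cases}\qquad \tau(\alpha)=\begin{cases}\dfrac{2-\alpha}{1-\alpha+\alpha^2}, & 0\le\alpha\le\frac12,\\[2mm] 2, & \frac12\le\alpha\le1.\end{cases}$$

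We prove the following guarantees, each measured against the optimum with p hubs.

| Hubs opened | Running time | Ratio |
|---|---|---|
| p | polynomial | ρ(α) < 2.489 |
| at most 2p | polynomial | τ(α) < 2.155 |
| p | (2p)^{O(p/ε)} times a polynomial | τ(α) + ε |
| at most 4p² ln p + 2 | polynomial | 2 |

Unless FPT = W[1], no ratio below 2 is possible in any row, for any α. The last row is therefore tight for all α, the two middle rows for α ≥ 1/2 (up to ε), and the first row for α ∈ {0,1}. For 0 < α < 1 a gap remains in the first row.

Section 2 gives the algorithm for HCSAP and Section 3 the algorithms for UMApHCP. The lower bounds are proved in Section 4, with one auxiliary construction deferred to the appendix. Section 5 concludes.

## 2 The single allocation problem

The value z\* is one of the at most N⁴ numbers d(i,k,l,j). Each of our algorithms *guesses* it, sometimes together with two nodes. This means that the algorithm is run for every possibility, that runs which fail or open too many hubs are discarded, and that the best remaining solution is returned. It suffices to analyse the run with the correct guess.

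The following algorithm also guesses the longest link between a node and its hub, a device used for hub location by Chen et al. [5]. It then prunes the possible allocations by the arc consistency rule of constraint satisfaction [14].

**Algorithm 1**

*Step 1.* Guess T = z\*. For an optimal allocation a\*, guess a node i₀ that maximizes c_{i,a\*(i)}, and its hub o = a\*(i₀). Put R = c_{i₀o}.

*Step 2.* Put L_{i₀} = {o}, and L_k = {k} for each hub k. For every other node i, put L_i = {k ∈ H : c_ik ≤ R}.

*Step 3.* While there are nodes i ≠ j and a hub k ∈ L_i such that d(i,k,m,j) > T for all m ∈ L_j, delete k from L_i. Fail if a list becomes empty.

*Step 4.* Allocate every node i to a nearest hub a(i) in L_i.

**Proposition 2.1** *Algorithm 1 is a polynomial σ(α)-approximation for HCSAP and for HCSAP′.*

**Proof.** There are polynomially many guesses, and at most N² deletions for each. Consider the correct guess. Initially a\*(i) ∈ L_i for all i. Step 3 preserves this property, because d(i,a\*(i),a\*(j),j) ≤ T for i ≠ j. So the run does not fail, and the final lists satisfy

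$$\text{for all } i\ne j \text{ and } k\in L_i \text{ there is } m\in L_j \text{ with } d(i,k,m,j)\le T. \tag{1}$$

Every k ∈ L_i satisfies c_ik ≤ R. A round trip therefore costs at most 2R, and 2R ≤ T if round trips count.

Now let i ≠ j, k = a(i), l = a(j) and w = d(i,k,l,j). If i₀ ∈ {i,j}, then (1) gives w ≤ T, since L_{i₀} = {o}. Otherwise we bound w in three ways.

First, (1) applied to (i,i₀) and to (j,i₀) gives c_ik + αc_ko ≤ T − R and c_jl + αc_lo ≤ T − R. Since c_kl ≤ c_ko + c_ol,

$$w\le 2T-2R. \tag{2}$$

Second, the hub l is itself a node, with list {l}. If l ≠ i, then (1) applied to (i,l) gives c_ik + αc_kl ≤ T. If l = i, then k = i and this sum is zero. In both cases

$$w\le T+R. \tag{3}$$

Third, take m ∈ L_j as in (1). Step 4 gives c_lj ≤ c_mj, and c_ml ≤ c_mj + c_jl ≤ 2R. Hence

$$w\le c_{ik}+\alpha c_{km}+\alpha c_{ml}+c_{mj}\le T+2\alpha R. \tag{4}$$

Let μ = min{1, 2α}. By (3) and (4), w ≤ T + μR. Adding twice this inequality to μ times (2) eliminates R and yields

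$$w\le\frac{2+2\mu}{2+\mu}\,T=\sigma(\alpha)\,T.\qquad ∎$$

## 3 The multiple allocation p-hub center problem

Extra hubs never increase the cost under multiple allocation, so it is enough to open at most p. Fix an optimal hub set H\*, put T = z\*, and let r_i be the cost from i to a nearest hub of H\*. The triangle inequality gives, for every route,

$$\alpha c_{ij}\le d(i,k,l,j)-\beta(c_{ik}+c_{lj}). \tag{5}$$

Call a vector v indexed by the nodes *admissible* if

$$0\le v_i\le T/2\quad\text{and}\quad \alpha c_{ij}\le T-\beta(v_i+v_j)\qquad\text{for all } i,j. \tag{6}$$

The vector r is admissible. The first condition follows from the round trip at i, and the second from (5).

For a nonnegative vector v, let S(v) be built as follows. Scan the nodes in nonincreasing order of v, and select i if c_is > v_i + v_s for all previously selected s. Then

$$\text{every node } i \text{ has some } s\in S(v) \text{ with } v_s\ge v_i \text{ and } c_{is}\le v_i+v_s. \tag{7}$$

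This is the selection rule of Hochbaum and Shmoys [10], with node-dependent radii as in Plesník [16]. We take the largest radii first because, by (6), a node of large radius cannot be far from the other nodes.

### 3.1 Opening p hubs in polynomial time

The vector r is unknown, so we compute an upper estimate of it.

**Algorithm 2**

*Step 1.* Guess T = z\*, a node i₀ that maximizes r_i, and R = r_{i₀}.

*Step 2.* For each node i, let u_i be the largest number in [0,R] such that

$$\alpha c_{ij}\le T-\beta u_i\ \text{ for all } j,\qquad \alpha c_{ii_0}\le T-\beta(u_i+R). \tag{8}$$

*Step 3.* Open the hubs S(u), starting the scan with i₀.

**Proposition 3.1** *Algorithm 2 is a polynomial ρ(α)-approximation for UMApHCP.*

**Proof.** By (6), the number r_i satisfies (8). Hence u_i exists and r_i ≤ u_i ≤ R. In particular u_{i₀} = R, so the scan may start with i₀, and i₀ is opened. Two nodes s, t with a common nearest hub in H\* satisfy c_st ≤ r_s + r_t ≤ u_s + u_t, so they are not both selected. Thus |S(u)| ≤ p.

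Fix nodes i, j, and let w be the cost of their best route through S(u). Let s and t be the hubs that (7) provides for i and j. Put x = (u_i + u_j + u_s + u_t)/4, so that 2x ≤ u_s + u_t ≤ 2R.

The route (i,i₀,i₀,j) and the second part of (8) give

$$\alpha w\le 2T-\beta(u_i+u_j+2R)\le 2T-4\beta x. \tag{9}$$

The route (i,s,t,j) costs at most 4x + αc_st. The second part of (8) gives αc_st ≤ 2T − β(u_s + u_t + 2R) ≤ 2T − 4βx. The first part gives αc_st ≤ T − β max{u_s,u_t} ≤ T − βx. Therefore

$$w\le 2T+4\alpha x, \tag{10}$$

$$w\le T+(3+\alpha)x. \tag{11}$$

Finally, the route (i,s,s,j) gives αw ≤ α(u_i + u_s) + T − βu_s. Averaging this with the corresponding bound for (i,t,t,j), we obtain

$$\alpha w\le T+(3\alpha-1)x. \tag{12}$$

We eliminate x by three nonnegative combinations:

$$\begin{aligned}
\alpha\cdot(9)+\beta\cdot(10):&\qquad (1-\alpha+\alpha^2)\,w\le 2T,\\
(3+\alpha)\cdot(9)+4\beta\cdot(11):&\qquad (4-\alpha+\alpha^2)\,w\le(10-2\alpha)T,\\
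(3\alpha-1)\cdot(9)+4\beta\cdot(12):&\qquad \alpha(3-\alpha)\,w\le 2(1+\alpha)T\qquad(\alpha\ge\tfrac12).
\end{aligned}$$

These are the three branches of ρ. ∎

The function ρ increases up to α = 2 − √3, where it equals (4 + 2√3)/3 < 2.489, and then decreases. It satisfies ρ(0) = ρ(1) = 2, and ρ(α) < 2/α for 0 < α < 1. At the value α = 3/4 used for the postal data in [8], the guarantee falls from 8/3 to 56/27 < 2.08.

### 3.2 Allowing more hubs or more time

The estimate u need not be admissible. An admissible vector gives a better bound.

**Lemma 3.1** *Let v be admissible and δ ≥ 0. Suppose that nodes i, j, s, t satisfy*

$$c_{is}\le v_i+v_s,\quad c_{jt}\le v_j+v_t,\quad v_i\le v_s+\delta,\quad v_j\le v_t+\delta.$$

*Then some route from i to j with hubs in {s,t} costs at most τ(α)T + δ.*

**Proof.** Let w be the cost of the best such route, and put x = (v_i + v_j + v_s + v_t)/4 ≤ T/2. The route (i,s,s,j) gives αw ≤ α(v_i + v_s) + T − β(v_s + v_j). Averaging with the bound for (i,t,t,j) yields

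$$\alpha w\le T+2(2\alpha-1)x. \tag{13}$$

For α ≥ 1/2 the right-hand side is at most 2αT, and we are done.

Let α < 1/2. Since v_s + v_t ≥ 2x − δ, the route (i,s,t,j) gives

$$w\le 4x+T-\beta(v_s+v_t)\le T+2(1+\alpha)x+\delta. \tag{14}$$

The combination (1+α)·(13) + (1−2α)·(14) reads

$$(1-\alpha+\alpha^2)w\le(2-\alpha)T+(1-2\alpha)\delta.$$

The claim follows because 1 − 2α ≤ 1 − α + α². ∎

**Proposition 3.2** *For UMApHCP one can find*

*(i) at most 2p hubs of cost at most τ(α)z\*, in polynomial time;*

*(ii) for 0 < ε ≤ 1, at most p hubs of cost at most (τ(α) + ε)z\*, in time (2p)^{O(p/ε)} times a polynomial in the input size.*

**Proof.** Guess T = z\*.

(i) Take the linear relaxation of the four-index formulation in [8], and remove the routes that cost more than T. That is, find nonnegative Z and y with

$$\sum_k Z_k=p,\qquad \sum_{k,l}y_{ijkl}=1,\qquad \sum_l y_{ijkl}\le Z_k,\qquad \sum_k y_{ijkl}\le Z_l,$$

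and y_ijkl = 0 whenever d(i,k,l,j) > T. The set H\* shows that this system is feasible.

In the manner of the filtering method of Lin and Vitter [13], let v_i be the least radius for which the ball {k : c_ik ≤ v_i} has Z-weight at least 1/2. We claim that v is admissible.

Each route used for the pair (i,i) has at least one of its two hubs within T/2 of i. The constraints then force the ball of radius T/2 around i to have Z-weight at least 1/2. Hence v_i ≤ T/2.

For a pair (i,j), the routes with c_ik < v_i have total y-weight less than 1/2, and so do the routes with c_lj < v_j. Some route of positive weight therefore has c_ik ≥ v_i and c_lj ≥ v_j. Applying (5) to it proves (6).

The balls around the nodes of S(v) are pairwise disjoint, so |S(v)| ≤ 2p. The cost bound follows from (7) and Lemma 3.1 with δ = 0.

(ii) We use a search tree whose states consist of p slots, initially empty, each holding at most one node. If the nodes in the slots form a hub set of cost at most (τ(α) + ε)T, we stop. Otherwise we pick a pair (i,j) with no route of at most this cost. We then branch into the 2p ways of writing i or j into a slot, replacing its content. The depth is limited to p(1 + 1/(2ε)).

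For the analysis, partition 𝒩 into p classes according to a nearest hub in H\*. Nodes i, s of one class satisfy c_is ≤ r_i + r_s. Suppose that each slot g is empty or holds a node of class g, and that the pair (i,j) is picked. Apply Lemma 3.1 with v = r and δ = εT. It shows that for one of the two nodes, say i, the slot of its class is empty or holds a node s with r_i > r_s + εT. Follow the branch that writes i into this slot.

All values of r lie in [0,T/2]. Along this path each slot is therefore written at most 1 + 1/(2ε) times, and the path stops within the depth limit. ∎

With more hubs, ratio 2 is available for every α. The proof adapts to pairs of nodes an idea that Archer [1] used for asymmetric p-center: cover the fractional centers greedily, in place of the clients.

**Proposition 3.3** *For UMApHCP one can find, in polynomial time, at most 4p² ln p + 2 hubs of cost at most 2z\*.*

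**Proof.** Guess T = z\*, and say that the ordered pair (k,l) *serves* (i,j) if d(i,k,l,j) ≤ T. By linear programming, find nonnegative weights on ordered pairs, of total at most p², such that every pair is served by pairs of total weight at least 1. Unit weights on H\* × H\* show that this is possible.

We now choose pairs one at a time. Let Q be the set of pairs that no chosen pair serves. While Q has weight at least 1, choose a pair that serves the largest weight in Q. By averaging with respect to the weights, this pair serves at least a fraction 1/p² of the weight of Q. After n choices, Q has weight at most p²e^{−n/p²}. So at most 2p² ln p + 1 pairs are chosen. Open both nodes of each.

At the end Q has weight less than 1. Every pair (i,j) is therefore served by some (k,l) ∉ Q, which in turn is served by a chosen pair (k′,l′). Hence

$$d(i,k',l',j)\le c_{ik}+c_{lj}+d(k,k',l',l)\le 2T.\qquad ∎$$

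## 4 Computational complexity

Throughout this section α is fixed.

### 4.1 Complexity of the multiple allocation problem

For α = 0, UMApHCP is the p-center problem [8], whose threshold is 2 [10]. To obtain this lower bound for all α we use the following theorem of Karthik, Laekhanukit and Manurangsi [12]. Let f and F be computable functions. Unless FPT = W[1], no algorithm with running time f(k)n^{O(1)} finds a dominating set of size at most F(k) in every n-vertex graph that has one of size k.

**Proposition 4.1** *Let α ∈ [0,1] and ε > 0, and let f and F be computable. Unless FPT = W[1], no algorithm for UMApHCP with running time f(p)N^{O(1)} always finds at most F(p) hubs of cost at most (2 − ε)z\*. This holds even if all costs between distinct nodes are 1 or 2.*

**Proof.** Let G = (V,E) have a dominating set X of size k. The nodes of our instance are the vertices of G and a node h_uv for each (u,v) ∈ V². Distinct h-nodes are at cost 1. A vertex is at cost 1 from h_uv if it is equal or adjacent to u or v. All other costs between distinct nodes are 2, so the triangle inequality holds. Put p = k².

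Open the hubs h_uv with u, v ∈ X. Any two nodes are then within cost 1 of a common hub, so z\* ≤ 2. The supposed algorithm therefore returns a hub set S of cost less than 4.

The round trip at a vertex shows that the vertex is within cost 1 of S. Replacing each h_uv ∈ S by u and v thus gives a dominating set of size at most 2F(k²). This contradicts the theorem of [12]. ∎

**Corollary 4.1** *Assume FPT ≠ W[1]. The best polynomial-time ratio for UMApHCP is exactly 2 in each of these cases: α ∈ {0,1} with p hubs; α ≥ 1/2 with 2p hubs allowed; any α with 4p² ln p + 2 hubs allowed.*

For small positive α the problem is strictly harder than p-center, and the number of hubs in Proposition 3.3 cannot be reduced to O(p). We need the following lemma. It is a version of the layered construction that Chuzhoy et al. [6] used for p-center with costs, and it is proved in the appendix.

**Lemma 4.1** *Fix an integer K ≥ 1. Consider an integer q and a graph Γ whose vertices are partitioned into C and U, where U is independent and every vertex of U has a neighbour. It is NP-hard to distinguish the following cases.*

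*(a) Some set of at most q vertices of C dominates Γ.*

*(b) For every set S of at most Kq vertices of C, some vertex of U is at distance at least 3 from S.*

**Proposition 4.2** *Let 0 < α < 1/3 and let K ≥ 1 be an integer. Unless P = NP, no polynomial algorithm for UMApHCP has a ratio smaller than*

$$\frac{4-\alpha-\alpha^2}{2-\alpha+\alpha^2}>2,$$

*even if it may open Kp hubs.*

**Proof.** Take an instance of Lemma 4.1 with constant 2K, and form two disjoint copies of Γ with parts C¹, U¹ and C², U². Give their edges length β. Put D = 1 + α, so that β ≤ D ≤ 2β. Add an edge of length D between every two vertices of C¹ ∪ C². The costs are the shortest path lengths, and p = 2q.

In case (a), open both copies of the dominating set. Every node is within β of a hub, and any two hubs are within D. So z\* ≤ 2β + αD = 2 − α + α².

In case (b), let S be any set of at most Kp hubs. For b = 1, 2, apply (b) to the set consisting of S ∩ Cᵇ and one neighbour of each vertex of S ∩ Uᵇ. This gives a node i_b ∈ Uᵇ ∖ S that is at least three edges of Γ away from S ∩ Cᵇ. Its cost to a hub of S is at least

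- 2β, if the hub lies in Uᵇ;
- min{3β, β + D} = β + D, if the hub lies in C¹ ∪ C²;
- 2β + D, if the hub lies in the other copy of U.

Consider a route (i₁,k,l,i₂) with k, l ∈ S. If k ∉ U¹ and l ∉ U², it costs at least 2(β + D) = 4. Otherwise we may assume by symmetry that k ∈ U¹. The route then costs at least

$$\begin{aligned}
2\beta+\alpha(2\beta+D)+2\beta&=4-\alpha-\alpha^2 &&\text{if } l\in U^2,\\
2\beta+\alpha\beta+(\beta+D)&=4-\alpha-\alpha^2 &&\text{if } l\in C^1\cup C^2,\\
2\beta+(2\beta+D)&=4-\alpha-\alpha^2+\beta^2 &&\text{if } l\in U^1.
\end{aligned}$$

So S costs at least 4 − α − α², and an algorithm with a smaller ratio than the one stated would distinguish (a) from (b). The stated ratio exceeds 2 because α > 3α². ∎

### 4.2 Complexity of the single allocation problem

We start from the 3-colouring gadget of Ernst et al. [8]. With its costs 1 and 2 left unchanged, that gadget gives the gap (2+2α)/(2+α), which is smaller than σ(α) for 0 < α < 1. We stretch the hub network so that the gap matches Proposition 2.1.

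**Proposition 4.3** *Let α ∈ (0,1]. It is NP-hard to approximate HCSAP or HCSAP′ within any ratio smaller than σ(α).*

**Proof.** Let μ = min{1, 2α} and D = μ/α, so that μ ≤ 1 ≤ D ≤ 2. Let G = (V,E) be a graph. For each v ∈ V create a *group* consisting of three hubs (v,1), (v,2), (v,3) and two non-hub nodes f_v, f′_v. Join both non-hub nodes to the three hubs of their group by edges of length 1.

Say that the hubs (u,b) and (v,b) *conflict* if uv ∈ E. Join every two distinct hubs that do not conflict by an edge of length D. The costs are the shortest path lengths.

A path between different groups contains an edge of length D. Hence a non-hub node is at cost at least 1 + D from every hub outside its group.

Conflicting hubs (u,b) and (v,b) are at cost exactly 2D. Indeed, a path between them contains either two edges of length D, or one such edge and at least two unit edges, and D + 2 ≥ 2D. The path through (u,b′) with b′ ≠ b has length 2D. All other pairs of hubs are at cost at most D.

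Suppose that G has a proper 3-colouring χ. Allocate f_v and f′_v to (v,χ(v)). No two of the hubs used conflict, so a route between non-hub nodes costs at most 2 + αD = 2 + μ. A route with a hub as an endpoint costs at most 1 + 2αD = 1 + 2μ ≤ 2 + μ. Thus z\* ≤ 2 + μ.

Suppose that G is not 3-colourable, and take any allocation. If for some v both f_v and f′_v are allocated outside their group, the route between them costs at least 2 + 2D ≥ 2 + 2μ. Otherwise each group contains a non-hub node allocated to a hub (v,χ(v)) of that group. The colouring χ is not proper, so two of these hubs conflict. The route between the two corresponding non-hub nodes costs 2 + 2αD = 2 + 2μ.

In both situations the route has distinct endpoints. So z\* ≥ 2 + 2μ for both variants, and the gap is (2+2μ)/(2+μ) = σ(α). ∎

**Corollary 4.2** *Assume P ≠ NP. For every α ∈ [0,1], the smallest ratio achievable in polynomial time for HCSAP, and for HCSAP′, is exactly min{4/3, (1+2α)/(1+α)}.*

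**Proof.** Combine Propositions 2.1 and 4.3. For α = 0 the ratio is 1, and Algorithm 1 is exact. ∎

The threshold is constant for α ≥ 1/2 because hubs are themselves origins and destinations, which is what gives (3). If only pairs of non-hub nodes count, the threshold is (1+2α)/(1+α) for all α. To see this, take μ = 2α in both proofs, and omit the lists of the hubs, inequality (3), and the routes with a hub as an endpoint.

## 5 Conclusions

For metric costs, and assuming P ≠ NP, the approximability of allocation to given hubs is now known exactly for every discount factor. For UMApHCP we obtained a guarantee below 2.489 for all α. Assuming FPT ≠ W[1], we also obtained a lower bound of 2, which is attained in the cases listed in Corollary 4.1.

Two questions about UMApHCP remain open. One is the exact polynomial-time threshold with p hubs when 0 < α < 1. The other is whether O(p) hubs suffice for ratio 2 when 1/3 ≤ α < 1/2.

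## Proof of Lemma 4.1

We use two known gap theorems.

- *Set cover with bounded sets* (Trevisan [17], using the reduction of Feige [9]). For every γ > 1 there is a constant B such that, given a set system with sets of size at most B and an integer k, it is NP-hard to distinguish whether there is a cover by at most k sets or no cover by at most γk sets.
- *Hypergraph vertex cover* (Dinur, Guruswami, Khot and Regev [7]). For every η > 0, given a uniform hypergraph on n vertices with a suitable constant edge size, it is NP-hard to distinguish whether there is a vertex cover of size at most ηn or every set of more than ηn vertices contains an edge.

Take γ = 3K + 1, the corresponding B, and η = 1/B. Apply both reductions to the same satisfiability instance, so that either both first alternatives or both second alternatives hold. We may assume that every element lies in some set and that the number m of elements is at most Bk, since otherwise the instance is recognizably negative.

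Replace the set system by n disjoint copies, multiplying k by n, and replace the hypergraph by m disjoint copies. Both gaps are preserved. There are now equally many elements and hypergraph vertices, and we identify them with one set X. It satisfies η|X| ≤ k.

Let C consist of a root, one vertex for each set, and X. Let U consist of one vertex for each hyperedge. In Γ, join the root to all sets, each set to its elements, and each hyperedge to its vertices. Put q = 3k.

In the positive case, the root, a minimum set cover and a minimum vertex cover together dominate Γ. They comprise at most 2k + 1 ≤ q vertices of C, so (a) holds.

In the negative case, let S ⊆ C with |S| ≤ 3Kk. Let W be the set of elements of X that are neither in S nor adjacent to S. The sets in S, together with one set for each element of (S ∩ X) ∪ W, cover X. Hence |S| + |W| > (3K+1)k, and so |W| > k ≥ η|X|. It follows that W contains a hyperedge e. Every neighbour of e in Γ lies in W and is thus at distance at least 2 from S. Therefore e is at distance at least 3 from S, and (b) holds. ∎
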